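\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bt}{\mathbf{t}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\boldsymbol{\beta}^{0}}\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}\newcommand{\cP}{\mathcal{P}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}\par\smallskip}
\newcommand{\stmt}[1]{\par\medskip\noindent{\bf #1}\ }

\begin{document}
\begin{center}
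Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf MEASUREMENT ERROR IN COVARIATE SELECTION:}
\vspace{2pt}
\centerline{\large\bf EXACT CONVERSION OF CLASSICAL TO BERKSON ERROR}
\vspace{.5cm}

\begin{quotation}
\noindent{\it Abstract:}
When dependent covariates are measured with error, irrelevant ones appear relevant. Existing corrections of the lasso rely on a parametric model for the response. We show that the problem can be removed before the response is examined. Suppose the covariates $\bX$ have a known density whose logarithm is a sum of smooth interaction terms, and that the errors are ordinary smooth, e.g., Laplace. Below an error scale $\sigma_0$ which does not depend on the dimension, the measurements $\bW=\bX+\bU$ can be randomized, exactly and in expected polynomial time, into a vector $\bT$ such that $\bX=\bT+\bV$ with $\bV$ independent of $\bT$. Classical error thus becomes Berkson error. Every response then has the same relevant covariates under $\bT$ as under $\bX$, linear and Poisson slopes are unchanged, and knockoffs control the false discovery rate in finite samples. For Laplace errors of scale $\sigma$, a fraction $O(\sigma)$ of the entries is altered, and the error variance grows by a factor $1+O(\sigma)$. A second conversion works at every error scale and returns independent covariates. Finally, we show that a polynomial lower bound on the characteristic function of the errors is necessary. Under normal errors, effects of logarithmic size can be undetectable by any valid method.
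\end{quotation}

\head{1. Introduction}

Covariates in high-throughput studies are rarely measured exactly, and a selection method which takes the measurements at face value will report covariates that have no effect. Remedies for sparse linear models include the matrix uncertainty selector (Rosenbaum and Tsybakov (2010)), the corrected lasso (Loh and Wainwright (2012)), conic programming (Belloni et al.\ (2017)) and the convex conditioned lasso (Datta and Zou (2017)). Jiang and Ma (2022) treat Poisson regression. Each of these repairs the fitting criterion of one model, and its guarantees lapse if that model is wrong.

Sørensen et al.\ (2015) asked when the ordinary lasso can be trusted on noisy covariates. They proved sign consistency under a restrictive measurement error condition (MEC), and their simulations show that ignoring the error produces many false positives. For error-free data, false positives can now be controlled in finite samples without a response model, provided the covariate distribution is known (Candès et al.\ (2018)). We know of no such guarantee for dependent covariates with measurement error, outside the jointly normal case. Wang et al.\ (2023) combine knockoffs with corrected estimators, but their exact argument assumes that there is no measurement error, and the noisy case is assessed by simulation. Koyuncu et al.\ (2022) give conditions under which imputation of missing entries keeps knockoffs valid.

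The difficulty is specific to classical error, $\bW=\bX+\bU$ with $\bU$ independent of $\bX$. Under Berkson error (Berkson (1950)), the recorded value $\bT$ satisfies $\bX=\bT+\bV$ with $\bV$ independent of $\bT$. A linear model then keeps its coefficients, and an irrelevant covariate stays irrelevant. Which type of error one faces is usually regarded as fixed by the study design. Regression calibration (Carroll et al.\ (2006, Ch.~4)) replaces $\bW$ by $E(\bX\mid\bW)$, and yields Berkson error when all variables are normal. In general it only gives the residual conditional mean zero, which suffices for a linear response but not for an arbitrary one.

This leads to the question of the present paper: \emph{Can classical error be turned into Berkson error after the data have been collected?} We show that it can, exactly and in any dimension, for a nonparametric class of covariate distributions and small ordinary smooth errors (Theorem~1). The class includes the asymmetric Laplace errors proposed for microarray data by Purdom and Holmes (2005). Errors of arbitrary size admit a weaker conversion, which still permits exact control of false positives and selection at the rate $\sqrt{\log p/n}$ (Theorem~2). Both results fail if the characteristic function of the errors decays faster than every polynomial (Theorem~3). The dividing line is thus essentially the one found by Fan (1991) for deconvolution.

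A conversion is a garbling in the sense of Blackwell (1953). Inverting Laplace errors by a differential operator is standard (Hong and Tamer (2003)), and Lou et al.\ (2024) use the resulting signed kernels for approximate reductions between location models. Our main task is to show that a signed kernel of this kind is in fact positive, however many dependent coordinates it involves, and to sample from it. The induction we use adapts the one behind the Lovász local lemma and Dobrushin's zero-freeness criterion (Dobrushin (1996), Scott and Sokal (2005), Barvinok (2025)). All proofs are in the Supplementary Material.

\head{2. Model Setup}

We observe $n$ independent copies of $(\bW,y)$, where
\begin{equation}
\bW=\bX+\bU\in\mathbb{R}^p,\qquad U_j=\sigma\xi_j. \tag{2.1}
\end{equation}
The $\xi_j$ are i.i.d.\ copies of a variable $\xi$, independent of $(\bX,y)$. The distribution of $\bU$ is known, and the density $\rho$ of $\bX$ is known up to its normalizing constant. The distribution of $y$ given $\bX$ is arbitrary and unknown. We write $\bx_e$ for the subvector indexed by $e\subset\{1,\dots,p\}$, $\bx_{-j}$ for all coordinates but the $j$th, and $\partial_j$ for differentiation in the $j$th coordinate. Covariate $j$ is \emph{irrelevant} if $y\ind X_j\mid\bX_{-j}$, and \emph{relevant} otherwise.

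\stmt{Definition 1.} \textit{The class $\cP(d,r,M)$ consists of the densities
\[
\rho(\bx)\propto\exp\Big\{\sum_{|e|\le d}\varphi_e(\bx_e)\Big\}\qquad\text{with}\qquad \max_j\sum_{e\ni j}\|\varphi_e\|_r\le M.
\]
Here $\varphi_e$ is $r$ times continuously differentiable, and $\|\varphi_e\|_r$ is the largest supremum norm of its partial derivatives of orders $1,\dots,r$.}\medskip

An example with $d=2$ and any $r$ is
\[
\rho(\bx)\propto\exp\Big\{-\sum_j\log\cosh x_j+\sum_{j<k}J_{jk}\tanh x_j\tanh x_k\Big\},
\]
where the absolute row sums of the symmetric matrix $(J_{jk})$ are bounded. The dependence graph may be complete. Since $M$ is arbitrary, the dependence need not be weak, and $\rho$ may have many modes.

\stmt{Definition 2.} \textit{The error $\xi$ is ordinary smooth if there are $\zeta,c,\ell>0$ such that $Ee^{\zeta|\xi|}<\infty$ and $|Ee^{iz\xi}|\ge c(1+|z|)^{-\ell}$ for all complex $z$ with $|\mathrm{Im}\,z|\le\zeta$.}\medskip

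This is the usual lower bound on the characteristic function, required in a strip. It holds for Laplace, asymmetric Laplace and centered gamma errors. It also holds for a normal distribution contaminated by any positive proportion of Laplace errors. We let $\Lambda_m$ denote a sum of $m$ independent variables with density $e^{-|u|}/2$.

\stmt{Definition 3.} \textit{A conversion is a random vector $\bT=(T_1,\dots,T_p)'$ computed from $\bW$ and independent random numbers. It is safe if, for every response and every $j$, $y\ind X_j\mid\bX_{-j}$ implies $y\ind T_j\mid\bT_{-j}$.}\medskip

A conversion never uses $y$, and it is applied independently to each individual. Running times are counted in real arithmetic. Evaluating a derivative of some $\varphi_e$, or drawing from a given univariate distribution, counts as one operation.

\head{3. Impact of Ignoring Measurement Error}

The naive approach is the conversion $\bT=\bW$. The next result shows how seldom it is safe.

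\stmt{Proposition 1.} \textit{A conversion is safe if and only if $T_j\ind\bX_{-j}\mid\bT_{-j}$ for all $j$. In particular, it is safe if $\bX-\bT$ is independent of $\bT$. If $\bX$ and $\xi$ have positive densities, and the characteristic function of $\xi$ has no real zeros, then the naive approach is safe if and only if the covariates are independent.}\medskip

The first condition is a nonparametric version of the MEC. To see this, let $\bX$ and $\bU$ be normal, with covariances $\bS_{xx}$ and $\bS_{uu}$, and put $\bS_{ww}=\bS_{xx}+\bS_{uu}$. For an index set $S_0$, we have $\bW_{S_0^c}\ind\bX_{S_0}\mid\bW_{S_0}$ if and only if the $(S_0^c,S_0)$ block of $\bS_{ww}^{-1}\bS_{xx}=\mathbf{I}-\bS_{ww}^{-1}\bS_{uu}$ vanishes. This is the same as
\[
\bS_{uu}(S_0^c,S_0)=\bS_{ww}(S_0^c,S_0)\,\bS_{ww}(S_0,S_0)^{-1}\bS_{uu}(S_0,S_0),
\]
which is the MEC of Sørensen et al.\ (2015). The false positives which they describe are therefore not peculiar to the lasso. Irrelevant covariates carry real information about $y$, because they help to predict the relevant ones.

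\head{4. Correction for Measurement Error: Ordinary Smooth Case}

\noindent{\bf 4.1 Conversion to Berkson Error}\smallskip

To each ordinary smooth $\xi$ we attach the integer $m$ of Lemma~3 in the Supplementary Material. For Laplace errors, $m=1$. Throughout this section, $r=(2m+3)d$.

\stmt{Theorem 1.} \textit{Let $\xi$ be ordinary smooth. There are constants $\sigma_0,C>0$, depending only on $d$, $M$ and the distribution of $\xi$, with the following property. For every $p$, every $\rho\in\cP(d,r,M)$ and every $\sigma\le\sigma_0$, there is a conversion $\bT$ such that:}
\begin{enumerate}\itshape
\item[(i)] $\bX=\bT+\bV$ with $\bV$ independent of $\bT$. The $V_j$ are i.i.d.\ and distributed as $\gamma\Lambda_{m+1}$, where $\gamma\le C\sigma$. The vector $\bT$ has a positive density $q$ with $|\partial_j\log q|\le C$.
\item[(ii)] For every response and every $j$, $y\ind X_j\mid\bX_{-j}$ if and only if $y\ind T_j\mid\bT_{-j}$.
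\item[(iii)] $\bT$ can be drawn exactly, in expected time polynomial in $p$.
\end{enumerate}
\textit{If $\xi$ is standard Laplace, the $V_j$ can instead be taken Laplace with scale $\gamma\le\sigma(1+C\sigma)$, and then $P(T_j\ne W_j\mid\bW)\le C\sigma$. No conversion has $E(X_j-T_j)^2<2\sigma^2(1-C\sigma)$.}\medskip

For Laplace errors, the conversion is thus free to first order. The error variance $2\sigma^2$ is essentially unchanged and most entries are left alone, but the error is now independent of the recorded value.

The construction is easily seen for $p=1$. Let $b$ be the Laplace density with scale $\gamma>\sigma$, and put $a=\sigma^2/\gamma^2$ and $\varphi=\log\rho$. If $X=T+V$, then $T$ must have density $q=\rho-\gamma^2\rho''$, and the density of $T$ given $X=x$ must be $b(x-t)q(t)/\rho(x)$. Applying $1-\sigma^2\partial_x^2$, which undoes the classical error, gives the kernel
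\begin{equation}
\frac{q(t)}{\rho(w)}\Big[a\,\delta_w(dt)+\Big\{1-a+\frac{2\sigma^2}{\gamma}\mathrm{sign}(t-w)\varphi'(w)-\sigma^2\big(\varphi'(w)^2-\varphi''(w)\big)\Big\}b(w-t)\,dt\Big]. \tag{4.1}
\end{equation}
This is positive when $\sigma$ is small and $1-a$ is a large enough multiple of $\sigma$. It usually keeps $w$, and occasionally makes a short jump, preferably towards higher density. In $p$ dimensions, the kernel is a sum of exponentially many terms of both signs, and the triangle inequality only gives positivity for a $\sigma$ which shrinks with $p$. The content of Theorem~1 is that $\sigma_0$ does not.

Restrictions of the kind made here cannot simply be dropped. The covariance of $\bV$ is a diagonal matrix between $E\,\mathrm{Cov}(\bX\mid\bW)$ and $\bS_{xx}$. When $\xi$ has a density, the former tends to the latter as $\sigma\to\infty$, so (i) fails for correlated covariates and large $\sigma$. Also, (i) forces $\bX$ to have tails at least as heavy as exponential ones, in line with the bounded derivatives in Definition~1.

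\medskip\noindent{\bf 4.2 Errors of Arbitrary Size}\smallskip

For large errors we give up additivity and accept an attenuation. In return, the converted covariates are independent.

\stmt{Theorem 2.} \textit{Let $\xi$ be ordinary smooth and let $\sigma>0$ be arbitrary. There is a constant $\theta>0$, depending only on $\sigma$, $d$, $M$ and the distribution of $\xi$, with the following property. For every $p$ and every $\rho\in\cP(d,r,M)$, there is a safe conversion $\bT$ which is uniformly distributed on $\{-1,1\}^p$, and given $\bT=\bt$ the true covariates have density
\begin{equation}
\prod_{j=1}^p(1-\theta t_j\partial_j)\,\rho(\bx). \tag{4.2}
\end{equation}
If $\bX$ has a mean, then $E(\bX\mid\bT)=E\bX+\theta\bT$. The conversion can be drawn exactly, in expected time polynomial in $p$.}\medskip

The converted data resemble a randomized factorial experiment, in which factor $j$ shifts the mean of covariate $j$ by $\pm\theta$ and has no effect on the joint distribution of the others.

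\medskip\noindent{\bf 4.3 Covariate Selection}\smallskip

We use the following result of Candès et al.\ (2018). Suppose $\tilde\bT$ is generated from $\bT$ without using $y$, and that swapping any $T_j$ with $\tilde T_j$ preserves the distribution of $(\bT,\tilde\bT)$. Such knockoffs always exist. The knockoff+ filter, with any statistic having the sign-flip property, then controls the false discovery rate (FDR) for the hypotheses $y\ind T_j\mid\bT_{-j}$.

\stmt{Corollary 1.} \textit{Let $\bT$ be the conversion of Theorem~1 or Theorem~2.}
\begin{enumerate}\itshape
\item[(a)] The knockoff+ filter applied to $(\bT,y)$ controls the FDR for the true covariates, for all $n$, all $p$ and every response.
\item[(b)] Let $y=\bX'\bb+\epsilon$, with $\epsilon$ centered and independent of $\bX$. Under Theorem~1, $y=\bT'\bb+\epsilon^*$, where $\epsilon^*=\epsilon+\bV'\bb$ is centered and independent of $\bT$. If instead $\log E(y\mid\bX)=\mu+\bX'\bb$ and $\gamma\|\bb\|_\infty<1$, then $\log E(y\mid\bT)=\mu^*+\bT'\bb$ for a constant $\mu^*$.
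\item[(c)] There are statistics $G_j=G_j(\bT)$, bounded by a constant $C$ which does not depend on $p$, such that
\begin{equation}
E(yG_j)=E\,\partial_jf(\bX) \tag{4.3}
\end{equation}
whenever $|y|\le1$ and $f(\bx)=E(y\mid\bX=\bx)$ has a bounded continuous gradient. Put $\lambda=C\{2\log(2p/\alpha)/n\}^{1/2}$, and select $j$ if the sample mean of $yG_j$ exceeds $\lambda$ in absolute value. With probability at least $1-\alpha$, no irrelevant covariate is selected, and every $j$ with $|E\,\partial_jf(\bX)|>2\lambda$ is selected with the correct sign.
\end{enumerate}

By (b), the converted data follow an error-free linear model with the original coefficients. The ordinary convex lasso applies to them, with its usual theory for independent noise, and the MEC plays no role. Under Theorem~2, the knockoffs in (a) are simply fresh random signs, and (c) needs no irrepresentable condition. Under Theorem~1, the cost of generating knockoffs depends on $q$, as it would for error-free data. The identity (4.3) is the average derivative formula (Härdle and Stoker (1989)).

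\head{5. Limits of Correction: Normal and Other Supersmooth Errors}

We now let the errors $U_j$ have any distribution, with characteristic function $\chi$. Two covariates suffice for a lower bound, since independent ones can be appended.

\stmt{Theorem 3.} \textit{For every $r\ge1$ there are $M_r,c_r>0$ with the following property. For all $\omega\in\mathbb{R}$, $n\ge1$ and $\eta>0$, there is a density $\rho\in\cP(2,r,M_r)$ on $\mathbb{R}^2$ and two responses with values in $\{-1,1\}$ such that:}
\begin{enumerate}\itshape
\item[(i)] Covariate $1$ is irrelevant for the first response.
\item[(ii)] For the second response, $\partial_1f\ge0$ and $E\,\partial_1f(\bX)\ge c_r(1+|\omega|)^{-r}$.
\item[(iii)] The two distributions of $n$ observations of $(\bW,y)$ are within total variation distance $\sqrt n\,|\chi(\omega)|+\eta$.
\end{enumerate}
\textit{Consequently, if every $\rho\in\cP(2,r,M_r)$ admits a conversion and a statistic $|G_1|\le C$ satisfying (4.3), then $|\chi(\omega)|\ge c_r(1+|\omega|)^{-r}/(2C)$ for all $\omega$.}\medskip

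A polynomial lower bound on $|\chi|$ is hence necessary for the conclusions of both Theorem~1 and Theorem~2. For normal errors with variance $\sigma^2$, take $\omega=\sigma^{-1}\sqrt{2\log n}$. In the worst case over the class, a valid test then has asymptotically no more power than its level against a monotone effect of order $(\log n)^{-r/2}$. This holds however small $\sigma$ is, and although $\rho$ is known.

Normal covariates are an exception. With centered normal covariates and errors, the calibrated vector $\bT=\bS_{xx}\bS_{ww}^{-1}\bW$ has normal Berkson error, so it is safe by Proposition~1. The next result shows that this familiar case is isolated.

\stmt{Proposition 2.} \textit{Let $\bU$ be normal with nonsingular covariance. If some conversion satisfies $\bX=\bT+\bV$, with $\bV$ nonsingular normal and independent of $\bT$, then $\bX$ is normal.}

\head{6. Discussion}

For small ordinary smooth errors, the distinction between classical and Berkson error can be removed by randomization. One preprocessing step then serves all responses and all selection methods. For errors of any size, a weaker conversion still gives exact control of false positives at the parametric rate. Normal errors, which are the default in the literature, lie on the other side of the divide: when the response is unrestricted, they can make selection among smooth non-normal covariates logarithmically slow.

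The results have limitations. The covariate and error distributions must be known, and the errors must be independent across covariates. Our sufficient condition asks for an exponential moment and a bound in a strip, whereas the necessary condition concerns the real line only. The constants $\sigma_0$ and $\theta$ delivered by the proofs are very conservative, and we have made no numerical study. It remains to be seen how large they can be for realistic models, and how an estimated $\rho$ affects the guarantees.

\head{References}
\begin{description}\itemsep0pt
\item Barvinok, A. (2025). Computing the probability of intersection. arXiv:2507.10329.
\item Belloni, A., Rosenbaum, M. and Tsybakov, A. B. (2017). Linear and conic programming estimators in high dimensional errors-in-variables models. {\it J. Roy. Statist. Soc. Ser. B} {\bf 79}, 939-956.
\item Berkson, J. (1950). Are there two regressions? {\it J. Amer. Statist. Assoc.} {\bf 45}, 164-180.
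\item Beskos, A., Papaspiliopoulos, O. and Roberts, G. O. (2006). Retrospective exact simulation of diffusion sample paths with applications. {\it Bernoulli} {\bf 12}, 1077-1098.
\item Blackwell, D. (1953). Equivalent comparisons of experiments. {\it Ann. Math. Statist.} {\bf 24}, 265-272.
\item Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. {\it J. Roy. Statist. Soc. Ser. B} {\bf 80}, 551-577.
\item Carroll, R. J., Ruppert, D., Stefanski, L. A. and Crainiceanu, C. M. (2006). {\it Measurement error in nonlinear models.} Chapman and Hall/CRC, Boca Raton.
\item Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. {\it Ann. Statist.} {\bf 45}, 2400-2426.
\item Dobrushin, R. L. (1996). Estimates of semi-invariants for the Ising model at low temperatures. {\it Amer. Math. Soc. Transl. Ser. 2} {\bf 177}, 59-81.
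\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. {\it Ann. Statist.} {\bf 19}, 1257-1272.
\item Härdle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. {\it J. Amer. Statist. Assoc.} {\bf 84}, 986-995.
\item Hong, H. and Tamer, E. (2003). A simple estimator for nonlinear error in variable models. {\it J. Econometrics} {\bf 117}, 1-19.
\item Jiang, F. and Ma, Y. (2022). Poisson regression with error corrupted high dimensional features. {\it Statist. Sinica} {\bf 32}, 2023-2046.
\item Koyuncu, D., Gittens, A. and Yener, B. (2022). Extending model-X framework to missing data. arXiv:2202.13054.
\item Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. {\it Ann. Statist.} {\bf 40}, 1637-1664.
\item Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
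\item Purdom, E. and Holmes, S. P. (2005). Error distribution for gene expression data. {\it Stat. Appl. Genet. Mol. Biol.} {\bf 4}.
\item Rosenbaum, M. and Tsybakov, A. B. (2010). Sparse recovery under matrix uncertainty. {\it Ann. Statist.} {\bf 38}, 2620-2651.
\item Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. {\it J. Stat. Phys.} {\bf 118}, 1151-1261.
\item Sørensen, Ø., Frigessi, A. and Thoresen, M. (2015). Measurement error in lasso: Impact and likelihood bias correction. {\it Statist. Sinica} {\bf 25}, 809-829.
\item Wang, R., Dai, R., Huang, Y., Neuhouser, M. L., Lampe, J. W., Raftery, D., Tabung, F. K. and Zheng, C. (2023). Variable selection with FDR control for noisy data -- an application to screening metabolites that are associated with breast and colorectal cancer. arXiv:2310.06696.
\end{description}

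\bigskip
\centerline{\large\bf SUPPLEMENTARY MATERIAL}

\head{S1. Positivity Lemmas}

The first lemma is combinatorial. Let $\cS$ be a finite set of \emph{terms}. Each term $s$ has a weight $\lambda_s>0$ and a nonempty support $I_s\subset\{1,\dots,p\}$ with $|I_s|\le D$. For $A\subset\cS$, put $I(A)=\bigcup_{s\in A}I_s$ and $\lambda(A)=\prod_{s\in A}\lambda_s$. Let $u$ be a real function on the subsets of $\cS$ such that $u(\emptyset)=1$ and
\begin{equation}
|u(A)|\le\lambda(A),\qquad u(A\cup B)=u(A)u(B)\ \text{ if }\ I(A)\cap I(B)=\emptyset. \tag{S1}
\end{equation}

\stmt{Lemma 1.} \textit{Suppose $\cT\subset\cS$ satisfies $\sum_{s\in\cT:\,k\in I_s}\lambda_s\le1/(9D)$ for every $k$. Then $Z(\cT)=\sum_{A\subset\cT}u(A)$ is positive. For $s\notin\cT$, the ratio $\sum_{A\subset\cT}u(A\cup\{s\})/Z(\cT)$ is the mean of a random variable bounded by $2\lambda_s$. This variable can be generated in expected polynomial time, provided that for each $B$ a variable with mean $u(B)$, bounded by $\lambda(B)$, can be generated in polynomial time.}\medskip

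\noindent{\it Proof.} Put $\pi_s=2\lambda_s$, so that $\pi_s\le2/9$ on $\cT$. Say that $s$ \emph{meets} $B$ if $I_s\cap I(B)\ne\emptyset$. For $B$ disjoint from $\cT$, define
\[
\Gamma(\cT,B)=\prod_{s\in\cT\text{ meeting }B}\frac{1+\pi_s}{1-\pi_s},\qquad
v(\cT,B)=\frac{\sum_{A\subset\cT}u(A\cup B)}{\lambda(B)\,\Gamma(\cT,B)\,Z(\cT)}.
\]
The terms of $\cT$ which meet a single term have $\pi$-values summing to at most $2/9$. Since $\log\{(1+\pi)/(1-\pi)\}\le3\pi$ for $\pi\le 2/9$, and $e^{2/3}<2$, we have
\[
\Gamma(\cT,\{s\})\le2,\qquad\Gamma(\cT,B\cup\{s\})\le2\,\Gamma(\cT,B).
\]
Subsets of $\cT$ inherit the hypothesis. We show by induction on $|\cT|$ that $Z(\cT)>0$, and that $|v(\cT,B)|\le1$ for all $B$. This is clear for $\cT=\emptyset$. For any $s\in\cT$, put $\cT'=\cT\setminus\{s\}$ and $c_2=\Gamma(\cT',\{s\})/2\le1$. Splitting the sum according to whether $s\in A$ gives
\[
Z(\cT)=Z(\cT')\{1+\pi_sc_2\,v(\cT',\{s\})\}>0.
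\]
If no term of $\cT$ meets $B$, then $v(\cT,B)=u(B)/\lambda(B)$ by (S1). Otherwise, choose $s$ which meets $B$, and split the numerator in the same way. With $c_1=\Gamma(\cT',B\cup\{s\})/\{2\Gamma(\cT',B)\}\le1$, we get
\begin{equation}
v(\cT,B)=\frac{v(\cT',B)+\pi_sc_1\,v(\cT',B\cup\{s\})}{1+\pi_s}\cdot\frac{1-\pi_s}{1+\pi_sc_2\,v(\cT',\{s\})}. \tag{S2}
\end{equation}
Both factors lie in $[-1,1]$, which completes the induction.

The second factor in (S2) equals $\sum_{k\ge0}(1-\pi_s)\pi_s^k\{-c_2v(\cT',\{s\})\}^k$. We may therefore estimate $v(\cT,B)$ recursively, as follows. With probability $1/(1+\pi_s)$ take an estimate of $v(\cT',B)$, and otherwise take one of $c_1v(\cT',B\cup\{s\})$. Multiply it by $K$ independent estimates of $-c_2v(\cT',\{s\})$, where $P(K=k)=(1-\pi_s)\pi_s^k$. When no term meets $B$, use the given estimate of $u(B)$, divided by $\lambda(B)$. The result is unbiased and lies in $[-1,1]$.

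Call the second alternative, and each of the $K$ extra calls, a \emph{branching}. We claim that the expected total number of branchings is at most $9\sum\pi_s$, summed over the $s\in\cT$ which meet $B$. For a single term $B$ this bound is at most $2$, and adding one term to $B$ raises it by at most $2$. By induction, the step (S2) thus adds at most $3\pi_s/(1+\pi_s)+3\pi_s/(1-\pi_s)\le9\pi_s$ to the bound for $(\cT',B)$, which proves the claim. Each chain of recursive calls has length at most $|\cS|$, and a new chain starts only at a branching. Taking $B=\{s\}$ and multiplying by $\lambda_s\Gamma(\cT,\{s\})$ finishes the proof. \hfill$\square$\medskip

Next, let $\bz=(z_1,\dots,z_p)$, where each \emph{site} $z_k$ consists of one or two real variables. Let $F=\exp\{\sum_{|e|\le d}\psi_e(\bz_e)\}$. Let $N_e$ bound all derivatives of $\psi_e$ which have positive total order and order at most $R$ in each variable. Assume $\sum_{e\ni k}N_e\le M$ for all $k$. For a differential operator with constant coefficients, $\|\cdot\|$ denotes the sum of the absolute values of its coefficients.

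\stmt{Lemma 2.} \textit{Let $\cO_k$ and $\cK_k$ be constant coefficient differential operators in $z_k$, with constant term $1$, whose orders add up to at most $R$ in each variable. Assume $\|\cK_k\|\le\kappa$, and put $\cO=\prod_k\cO_k$ and $\cK=\prod_k\cK_k$. There are $\delta_0\le1/2$ and $C_0\le1/(2\delta_0)$, depending only on $(d,R,M,\kappa)$, such that the following holds at every point $\bz$, provided $\|\cO_k-1\|\le\delta_0$ for all $k$.}
\begin{enumerate}\itshape
\item[(a)] $\cK(F^{-1}\cO F)>0$.
\item[(b)] Suppose $\cO_j=1$, and let $\partial^\nu$ be a derivative in $z_j$ such that $\partial^\nu\cK_j$ has order at most $R$ in each variable. Then $\cK(F^{-1}\partial^\nu\cO F)/\cK(F^{-1}\cO F)$ is the mean of a random variable bounded by $C_0$, which can be generated in expected time polynomial in $p$.
\end{enumerate}

\noindent{\it Proof.} If $\partial$ is a first derivative at site $k$, then, as operators,
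\[
F^{-1}\partial F=\partial+\sum_{e\ni k}(\partial\psi_e).
\]
Substitute this in each monomial of $\cO_k-1$ and expand. This gives $F^{-1}\cO_kF=1+\sum_sL_s$, where $L_s$ is a coefficient $c_s$ of $\cO_k$ times a word of at most $2R$ letters. Each letter is either a derivative at site $k$, or multiplication by a first derivative of some $\psi_e$ with $e\ni k$. We call $s$ a term at $k$. Its support $I_s$ is the union of $\{k\}$ and the sets $e$ in its word, so $|I_s|\le D=1+2Rd$. Let $N_s$ be the product of $N_e$ over its multiplication letters. Terms with $c_sN_s=0$ vanish and are dropped. The number of terms is polynomial in $p$.

If $A=\{s_1,\dots,s_l\}$ consists of terms at distinct sites, listed in the order of their sites, put
\[
u(A)=\cK(L_{s_1}\cdots L_{s_l}1)(\bz).
\]
Put $u(A)=0$ if two terms in $A$ are at the same site. With $\cT$ the set of all terms, we have $\cK(F^{-1}\cO F)(\bz)=Z(\cT)$. Operators with disjoint supports act on different variables, and $\cK_k1=1$. Hence $u$ has the product property in (S1).

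To bound $u(A)$, note that only the $\cK_k$ with $k\in I(A)$ matter, and that their coefficients contribute at most $\kappa^{D|A|}$. Fix a monomial in each of them. Let $n_k$ be the number of multiplication letters in $A$ whose set contains $k$. There are at most $2R$ derivatives at site $k$, and by the Leibniz rule each falls on one of these $n_k$ letters. We obtain at most
\[
\prod_k\max(1,n_k)^{2R}\le4^{R\sum_kn_k}\le4^{2R^2d|A|}
\]
products, each bounded by $\prod_{s\in A}|c_s|N_s$. Thus (S1) holds with
\[
\lambda_s=C_1|c_s|N_s,\qquad C_1=\kappa^D4^{2R^2d}.
\]
The same count gives the estimate of $u(A)$ required in Lemma~1. Choose each monomial with probability proportional to its absolute coefficient, and assign each derivative at site $k$ uniformly to one of the $n_k$ letters. The product is zero if a derivative has no letter, or is assigned to one on its left. Divide the product by the probability of these choices.

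Fix a site $k$. The terms at $k$ have $\sum|c_s|N_s\le\delta_0(1+M)^{2R}$. A term at $k'\ne k$ with $k\in I_s$ has a letter whose set contains both $k$ and $k'$. Summing over the position of this letter, and over $e\ni k$ and $k'\in e$, such terms contribute at most $\delta_0\cdot2R\cdot dM(1+M)^{2R-1}$. Therefore
\[
\sum_{s\in\cT:\,k\in I_s}\lambda_s\le\delta_0DC_0/2,\qquad\text{where }\ C_0=2C_1(1+M)^{2R}.
\]
With $\delta_0=1/(5D^2C_0)$, Lemma~1 applies and gives (a).

For (b), expand $F^{-1}\partial^\nu F$ into terms at $j$, and add these to $\cS$ but not to $\cT$. Their weights sum to at most $C_0/2$. The conjugated operators at different sites commute, so the ratio in (b) is the sum, over the new terms $s$, of $\sum_{A\subset\cT}u(A\cup\{s\})/Z(\cT)$. Add the estimates from Lemma~1. \hfill$\square$

\head{S2. Reduction to Sums of Laplace Errors}

The density of $\Lambda_m$ is that of a difference of two independent gamma variables,
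\[
b_m(x)=\frac{e^{-|x|}}{(m-1)!^2}\int_0^\infty(v+|x|)^{m-1}v^{m-1}e^{-2v}\,dv.
\]
It is $e^{-|x|}$ times a polynomial in $|x|$ of degree $m-1$ with positive coefficients. Its Fourier transform is $(1+z^2)^{-m}$, so it has $2m-2$ continuous derivatives. It is also a mixture of shifts of $b_1$. It follows that
\begin{equation}
|b_m^{(l)}|\le C_mb_m\quad(l\le2m-2),\qquad b_m(x-v)\le e^{|v|}b_m(x). \tag{S3}
\end{equation}
If $g$ has $2m$ continuous derivatives, and $g$ and these derivatives are bounded, then integration by parts gives
\begin{equation}
E\{(1-\tau^2\partial^2)^mg\}(x+\tau\Lambda_m)=g(x). \tag{S4}
\end{equation}

\stmt{Lemma 3.} \textit{If $\xi$ is ordinary smooth, there are an integer $m\ge1$, a number $\tau_0>0$ and a variable $\xi'$ independent of $\xi$, such that $\xi+\xi'$ is distributed as $\tau_0\Lambda_m$.}\medskip

\noindent{\it Proof.} We may assume $\zeta<1$. Choose $m$ with $2(m-1)\ge\ell+2$, and put $\hat h(z)=(1+z^2)^{1-m}/Ee^{iz\xi}$. This function is analytic in $|\mathrm{Im}\,z|<\zeta$, and is $O((1+|z|)^{-2})$ there. Shifting the contour shows that its inverse Fourier transform $h$ satisfies $|h(v)|\le Ce^{-\zeta|v|/2}$. Moreover, $h$ is real and $\int h=\hat h(0)=1$.

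Let $b$ be the density of $\tau_0\Lambda_m$, and put $g=h*(1-\partial^2)^{m-1}b$. The Fourier transform of $g$ is that of $b$ divided by $Ee^{iz\xi}$. By (S3), for $\tau_0\ge1$,
\[
\sup_x|g(x)/b(x)-1|\le\int|h(v)|\,\{e^{|v|/\tau_0}-1+C\tau_0^{-2}e^{|v|/\tau_0}\}\,dv,
\]
which tends to zero as $\tau_0\to\infty$. For large $\tau_0$, the function $g$ is thus a probability density, and we let $\xi'$ have this density. \hfill$\square$\medskip

For standard Laplace errors, take $m=\tau_0=1$ and $\xi'=0$. In the proofs of Theorems~1 and~2, we first add independent copies of $\sigma\xi'$ to the coordinates of $\bW$. We may then assume that $U_j$ is distributed as $\tau\Lambda_m$, where $\tau=\tau_0\sigma$. Put
\[
\cA_j=(1-\tau^2\partial_{x_j}^2)^m,\qquad\cA=\prod_j\cA_j,\qquad R=2m+3.
\]
By (S4), $E(\cA g)(\bx+\bU)=g(\bx)$ whenever the derivatives involved are bounded and continuous. For $\rho\in\cP(d,Rd,M)$, we have $|\partial_j\log\rho|\le M$, so $\rho$ is bounded. Each derivative of $\rho$, of order at most $R$ in each variable, is bounded by a constant times $\rho$, and likewise for $1/\rho$. These last constants may depend on $p$. They are used only to justify differentiation and integration by parts.

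\head{S3. Proof of Proposition 1}

We have $y\ind\bT\mid\bX$. If $j$ is irrelevant, then $P(y\in B\mid\bX)=f_B(\bX_{-j})$ for some function $f_B$, and so $P(y\in B\mid\bT)=E\{f_B(\bX_{-j})\mid\bT\}$. This is a function of $\bT_{-j}$ when $T_j\ind\bX_{-j}\mid\bT_{-j}$. For the converse, consider the responses $y=1\{\bX_{-j}\in B\}$. If $\bV=\bX-\bT$ is independent of $\bT$, the condition holds because $\bX_{-j}=\bT_{-j}+\bV_{-j}$.

The naive approach is clearly safe for independent covariates. Conversely, suppose $W_j\ind\bX_{-j}\mid\bW_{-j}$. By (2.1), we also have $W_j\ind\bW_{-j}\mid\bX_{-j}$. The vector $(\bW,\bX_{-j})$ has a positive density, so the intersection property of conditional independence gives $W_j\ind\bX_{-j}$. Dividing the joint characteristic function by that of $U_j$ gives $X_j\ind\bX_{-j}$. \hfill$\square$

\head{S4. Proof of Theorem 1}

Let $\delta_0$ and $C_0$ be the constants of Lemma~2 for $(d,R,M,1)$. We use that lemma with $\cK=1$. Below, ``for small $\sigma$'' refers to a bound which depends only on $d$, $M$ and the distribution of $\xi$.

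\medskip\noindent{\it Part 1: One coordinate.} We choose $m'$ and $\gamma$, and let $b$ be the density of $\gamma\Lambda_{m'}$. We will find a probability measure $c$, and operators $\cR_v$ in the variable $x$ with constant term $1$ and $\|\cR_v-1\|\le\delta_0/4$, such that
\begin{equation}
(1-\tau^2\partial_x^2)^m\int b(x-t)G(t,x)\,dt=\int(\cR_vG)(x-v,x)\,c(dv). \tag{S5}
\end{equation}
Here $G$ is continuous in $t$ and smooth in $x$, and it and its $x$-derivatives grow at most like $e^{M|t-x|}$. The operator $\cR_v$ acts on the second argument of $G$, with $v$ held fixed. We require $\gamma M<1$, which holds for small $\sigma$.

In the general case, take $m'=m+1$ and $\gamma=C'\tau$. By (S3), we can choose $C'\ge1$, depending only on $m$, so that $c=(1-\tau^2\partial^2)^mb$ lies between $b/2$ and $3b/2$. It integrates to one. The Leibniz rule gives (S5), and by (S3) the coefficient of $\partial_x^l$ in $\cR_v$ is $O(\tau^l)$, uniformly in $v$. This is small enough for small $\sigma$.

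In the Laplace case, take $m'=1$ and $K=12/\delta_0$, and define $\gamma$ by $a=\sigma^2/\gamma^2=1-K\sigma$. We have $b'(v)=-\mathrm{sign}(v)b(v)/\gamma$ and $b''=(b-\delta)/\gamma^2$, where $\delta$ is the point mass at zero. Hence (S5) holds with
\[
c=a\delta+(1-a)b,\qquad\cR_0=1,\qquad
\cR_v=1+\frac{2\sigma^2\,\mathrm{sign}(v)}{\gamma(1-a)}\partial_x-\frac{\sigma^2}{1-a}\partial_x^2\quad(v\ne0).
\]
For small $\sigma$, we get $\|\cR_v-1\|\le3/K=\delta_0/4$ and $\gamma\le\sigma(1+K\sigma)$.

\medskip\noindent{\it Part 2: The distribution of $\bT$.} Put $\cB_j=(1-\gamma^2\partial_{t_j}^2)^{m'}$ and $q=\prod_j\cB_j\rho$. For small $\sigma$, $\|\cB_j-1\|\le\delta_0/4$, so $q>0$ by Lemma~2(a) with $F=\rho$. Write $b(\mathbf v)=\prod_jb(v_j)$. By (S4), $q*b=\rho$, and hence $q$ is a probability density. Lemma~2(b), applied to $H=\prod_{k\ne j}\cB_k\rho$, gives $q=\cB_jH\ge H/2$ and $|\partial_jq|\le(1+\delta_0)C_0H$. Thus $|\partial_j\log q|\le3C_0$.

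\medskip\noindent{\it Part 3: The conversion.} Put $F(\bt,\bx)=\rho(\bt)/\rho(\bx)$. This has the form required in Lemma~2, with $z_k=(t_k,x_k)$ and $\psi_e=\varphi_e(\bt_e)-\varphi_e(\bx_e)$. For given $\bw$ and $\mathbf v$, let $\cO_k=\cR_{v_k}\cB_k$, with $\cR_{v_k}$ acting on $x_k$. Then $\|\cO_k-1\|\le(1+\delta_0/4)^2-1\le\delta_0$. By Lemma~2(a), the measure
\begin{equation}
\Big(\prod_k\cO_kF\Big)(\bw-\mathbf v,\bw)\prod_kc(dv_k) \tag{S6}
\end{equation}
is positive. Let $L(\cdot\mid\bw)$ be its image under $\mathbf v\mapsto\bt=\bw-\mathbf v$.

For a bounded continuous function $h$, define
\[
g_h(\bx)=\int h(\bt)\,b(\bx-\bt)\,\frac{q(\bt)}{\rho(\bx)}\,d\bt .
\]
Since $F\le\exp(M\|\bt-\bx\|_1)$ and $\gamma M<1$, the function $g_h$ and the derivatives occurring in $\cA g_h$ are bounded and continuous. Applying (S5) in each coordinate gives
\begin{equation}
\int h(\bt)\,L(d\bt\mid\bw)=(\cA g_h)(\bw). \tag{S7}
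\end{equation}
For $h=1$ we have $g_h=1$, so $L$ is a Markov kernel. Draw $\bT$ from $L(\cdot\mid\bW)$. By (S7) and (S4), $E\{h(\bT)\mid\bX=\bx\}=g_h(\bx)$. Thus $(\bX,\bT)$ has density $b(\bx-\bt)q(\bt)$, which proves (i).

\medskip\noindent{\it Part 4: Relevant covariates.} One direction of (ii) follows from Proposition~1. For the other, put $f_B(\bx)=P(y\in B\mid\bX=\bx)$, so that $P(y\in B\mid\bT)=(f_B*b)(\bT)$. Suppose $y\ind T_j\mid\bT_{-j}$. As $q>0$, the continuous function $f_B*b$ does not depend on $t_j$. Hence $\{f_B(\cdot+s\mathbf e_j)-f_B\}*b=0$ for all $s$, where $\mathbf e_j$ is the $j$th unit vector. The Fourier transform of $b$ has no zeros, so the translates of $b$ span a dense subspace of $L^1$ by Wiener's theorem. It follows that $f_B(\cdot+s\mathbf e_j)=f_B$ almost everywhere, for every $s$. Thus $y\ind X_j\mid\bX_{-j}$.

\medskip\noindent{\it Part 5: Sampling.} We draw $T_1,\dots,T_p$ in turn. If $h$ depends only on $t_1,\dots,t_j$, then by (S4), integrating out $t_k$ in $g_h$ for $k>j$ removes $\cB_k$ and sets $t_k=x_k$. The variable $x_k$ then occurs in both arguments of $F$. By (S7), the distribution of $(T_1,\dots,T_j)$ given $\bw$ is therefore given by (S6), except that for $k>j$ we put $v_k=0$, omit $c(dv_k)$, and use
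\[
\cO_k=\{1-\tau^2(\partial_{t_k}+\partial_{x_k})^2\}^m .
\]
These operators also satisfy $\|\cO_k-1\|\le\delta_0$ for small $\sigma$.

Fix $t_1,\dots,t_{j-1}$, and let $H=\prod_{k\ne j}\cO_kF>0$. Write $H(s)$ for its value at $(t_j,x_j)=(s,w_j)$, with the other arguments as just described. The conditional distribution of $v=w_j-T_j$ is proportional to
\begin{equation}
\frac{\cR_v\cB_jH}{H}(w_j-v)\cdot\frac{H(w_j-v)}{H(w_j)}\;c(dv). \tag{S8}
\end{equation}
By Lemma~2(b), the first factor has an unbiased estimate with values in $[1/2,3/2]$. The same lemma gives an unbiased estimate $\hat J(s)\in[-C_0,C_0]$ of $(\log H)'(s)$.

For the second factor we use Poisson thinning, as in Beskos et al.\ (2006). Draw a Poisson process of rate $2C_0$ on the interval between $w_j$ and $w_j-v$. At its points $s$, take independent estimates $\hat J(s)$, and form
\[
\prod_s\frac{C_0-\mathrm{sign}(v)\hat J(s)}{2C_0}\in[0,1].
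\]
This product has mean $e^{-C_0|v|}H(w_j-v)/H(w_j)$.

Now propose $v$ from the distribution proportional to $e^{C_0|v|}c(dv)$. Accept it with probability $2/3$ times the product of the two estimates, generated independently. The accepted value has distribution (S8). For small $\sigma$ we have $C_0\gamma\le1/2$, so $\int e^{C_0|v|}c(dv)$ is bounded by a constant. The acceptance probability is at least $\frac13\{\int e^{C_0|v|}c(dv)\}^{-2}$, and the expected number of Poisson points is bounded. This proves (iii).

\medskip\noindent{\it Part 6: Laplace errors.} The density in (S8) with respect to $c$ lies between $e^{-C_0|v|}/2$ and $3e^{C_0|v|}/2$. Hence
\[
P(T_j\ne W_j\mid\bW)\le\frac{3(1-a)}{a(1-C_0\gamma)}\le C\sigma .
\]
For the lower bound, condition on $\bW$ and $\bX_{-j}$. The density of $U_j$ at $v$ is then proportional to $e^{-|v|/\sigma}\rho(W_j-v,\bX_{-j})/\rho(W_j,\bX_{-j})$, and this ratio lies between $e^{-M|v|}$ and $e^{M|v|}$. The conditional variance of $X_j$ is thus at least
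\[
\frac{\int v^2e^{-|v|/\sigma-M|v|}\,dv}{\int e^{-|v|/\sigma+M|v|}\,dv}=\frac{2\sigma^2(1-M\sigma)}{(1+M\sigma)^3}.
\]
This bounds $E(X_j-T_j)^2$ from below for every conversion. \hfill$\square$

\head{S5. Proof of Theorem 2}

Apply Lemma~2 with $F=\rho$, $\cK_k=\cA_k$, $\kappa=(1+\tau^2)^m$ and $\cO_k=1-\theta t_k\partial_k$, where $\theta=\delta_0$. It shows that
\[
L(\bt\mid\bw)=2^{-p}\,\cA\Big\{\rho^{-1}\prod_k(1-\theta t_k\partial_k)\rho\Big\}(\bw)>0 .
\]
Summing over $t_k$ replaces the $k$th factor by $2$, so $L$ is a Markov kernel. By (S4), $(\bT,\bX)$ has density $2^{-p}$ times (4.2).

An integrable derivative in $x_j$ of an integrable function integrates to zero over $x_j$. Integrating (4.2) over $x_j$ therefore removes the $j$th factor. It follows that $\bT$ is uniform, and that the distribution of $\bX_{-j}$ given $\bT$ does not involve $T_j$. The conversion is safe by Proposition~1. Integrating out all coordinates but the $j$th, and then integrating by parts, gives $E(X_j\mid\bT)=EX_j+\theta T_j$.

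Finally, $P(T_j=t\mid T_1,\dots,T_{j-1},\bW)=(1-\theta tJ)/2$, where $J$ is the ratio in Lemma~2(b) with $\partial^\nu=\partial_j$ and $\cO_k=1$ for $k\ge j$. Since $\theta C_0\le1/2$, we may replace $J$ by its bounded unbiased estimate and toss a coin with the resulting probability. \hfill$\square$

\head{S6. Proof of Corollary 1}

Both conversions are safe, so every false discovery among the true covariates is a false discovery for $(\bT,y)$. This gives (a). Part (b) follows by substituting $\bX=\bT+\bV$, and using $Ee^{\beta V_j}<\infty$ for $\gamma|\beta|<1$.

For (c), under Theorem~1 take $G_j=-\partial_j\log q(\bT)$. Then
\[
E(yG_j)=-\int(f*b)\,\partial_jq=\int(\partial_jf*b)\,q=E\,\partial_jf(\bX).
\]
Under Theorem~2 take $G_j=T_j/\theta$. By (4.2), $E(yG_j)=-\int f\,\partial_j\rho=E\,\partial_jf(\bX)$. This mean is zero for irrelevant $j$. Hoeffding's inequality and a union bound show that, with probability at least $1-\alpha$, all $p$ sample means are within $\lambda$ of their expectations. \hfill$\square$

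\head{S7. Proof of Theorem 3}

Let $g$ be the standard logistic density, and put $g_L(x)=g(x/L)/L$ for $L\ge1$. With $a=(1+|\omega|)^{-r}/2$, define
\[
\rho(\bx)=g(x_1)\,g_L(x_2)\,\{1+a\tanh x_1\cos\omega x_2\}.
\]
This is a density, and $X_2$ has density $g_L$. The derivatives of orders $1,\dots,r$ of the logarithm of each factor are bounded by a constant depending only on $r$. Hence $\rho\in\cP(2,r,M_r)$. Let the two responses have conditional means
\[
f_0(\bx)=\tfrac12\cos\omega x_2,\qquad
f_1(\bx)=\frac{a\tanh x_1\cos^2\omega x_2}{2(1+a\tanh x_1\cos\omega x_2)} .
\]
Both are bounded by $1/2$, and (i) is clear. We have
\[
\partial_1f_1=\frac{a\tanh'(x_1)\cos^2\omega x_2}{2(1+a\tanh x_1\cos\omega x_2)^2}\ge0 .
\]
The logistic characteristic function is positive, so $\int g_L(x)\cos^2(\omega x)\,dx\ge1/2$. This gives $E\,\partial_1f_1(\bX)\ge(a/6)\int g\tanh'$, which proves (ii).

The two responses are chosen so that
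\[
(f_0-f_1)\rho=\tfrac12\,g(x_1)\,g_L(x_2)\cos\omega x_2 .
\]
Let $P_0$ and $P_1$ be the two densities of $(\bW,y)$. Let $\bar g$ and $\bar g_L$ be the convolutions of $g$ and $g_L$ with the error distribution. Then
\[
P_1\ge\tfrac18\,\bar g(w_1)\,\bar g_L(w_2),\qquad
P_0-P_1=\tfrac y4\,\bar g(w_1)\,\bar g_L(w_2)\,E(\cos\omega X_2\mid W_2=w_2).
\]
The chi-squared divergence of $P_0$ from $P_1$ is therefore at most
\[
E\{E(\cos\omega X_2\mid W_2)^2\}\le E\,|E(e^{-i\omega U_2}\mid W_2)|^2 .
\]
As $L\to\infty$, the total variation distance between the distributions of $(U_2,X_2+U_2)$ and $(U_2,X_2)$ tends to zero, and the latter pair is independent. Hence $E(e^{-i\omega U_2}\mid W_2)-\chi(-\omega)$ tends to zero in mean. It is bounded, so the last display tends to $|\chi(\omega)|^2$. Choose $L$ so that the divergence is at most $|\chi(\omega)|^2+\eta^2/n$. The Kullback--Leibler divergence for $n$ observations is then at most $n|\chi(\omega)|^2+\eta^2$, and Pinsker's inequality gives (iii).

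For the last claim, take $n=1$. By (4.3), $E(yG_1)$ is zero for the first response, and at least $c_r(1+|\omega|)^{-r}$ for the second. By (iii), the two values differ by at most $2C(|\chi(\omega)|+\eta)$. Let $\eta\to0$. \hfill$\square$

\head{S8. Proof of Proposition 2}

Let $Q$ be the distribution of $\bT$, and let $\phi$ be the normal density of $\bV$. For a Borel set $B$, put $\rho_B(\bx)=\int_B\phi(\bx-\bt)\,Q(d\bt)$, so that $\rho=\rho_{\mathbb{R}^p}$. Each $\rho_B$ extends to an entire function on $\mathbb{C}^p$, with $|\rho_B(\bz)|\le C\exp(C\|\bz\|^2)$.

The function $g_B(\bx)=P(\bT\in B\mid\bX=\bx)$ is the convolution of the bounded function $P(\bT\in B\mid\bW=\cdot)$ with a normal density, so it is also entire. The identity $\rho_B=g_B\rho$ holds on $\mathbb{R}^p$, and hence on $\mathbb{C}^p$.

If $\rho(\bz)=0$ for some complex $\bz$, then $\rho_B(\bz)=0$ for all $B$. This forces $\phi(\bz-\bt)=0$ for $Q$-almost all $\bt$, which is impossible. Thus $\rho$ has no zeros, and $\log\rho$ is an entire function with real part at most $C(1+\|\bz\|^2)$. By the Borel--Carathéodory inequality on complex lines through the origin, $\log\rho$ is a polynomial of degree at most two. Hence $\bX$ is normal. \hfill$\square$

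\end{document}
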